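# A Linear-Memory First-Order Algorithm with $\tilde O(\kappa^{5/6})\ln(1/\epsilon)$ Convergence for ϵ-Equilibrium in Two-Person Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the equilibrium problem
$$\min_{x\in Q_1}\max_{y\in Q_2}x^TAy,\qquad A\in\mathbb R^{m\times n}.$$
For matrix games, Gilpin, Peña and Sandholm find an ϵ-equilibrium in $O(\kappa\ln(1/\epsilon))$ first-order iterations, where $\kappa$ is essentially $\|A\|/\delta(A)$ and $\delta(A)$ is their condition measure. We reduce this to $\tilde O(\kappa^{5/6})\ln(1/\epsilon)$ for every matrix game, and to $\tilde O(\kappa^{2/3})\ln(1/\epsilon)$ when $m+n\ge\kappa^{4/3}$. The hidden logarithms do not involve ϵ. The algorithm is deterministic, does not need to know $\delta(A)$, and stores $O(m+n)$ numbers. An iteration costs a constant number of matrix-vector products and $O(m+n)$ further operations. For sequential games we obtain a dimension-dependent bound with exponent $3/4$, and a bound in which any singular value of $A$ may replace $\|A\|$ at an additive cost.

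## 1 Introduction

In a large zero-sum game it is often possible to multiply by the payoff matrix but impossible to factor it, or even to store many strategy vectors. Gilpin, Peña and Sandholm [6] showed that linear convergence is attainable under these restrictions. They restart Nesterov's smoothing method [14] and obtain $O(\kappa\ln(1/\epsilon))$ iterations for matrix games. Here and below,
$$\kappa:=2+\|A\|/\delta(A),\qquad d:=m+n.$$

Later restarted methods [2] use other sharpness constants, which can be more favorable on a given game, but their guarantee in terms of $\kappa$ is still linear. Smoothed analysis [1] bounds $\kappa$ for perturbed games. An interior-point method that solves its Newton systems by conjugate gradients also has linear memory, and needs $O(d^{3/2}\ln(d/\epsilon))$ products in exact arithmetic.

The closest recent work is by Karmarkar, O'Carroll and Sidford [9, 10]. They solve normalized simplex–simplex and ball–simplex games with $\tilde O(\epsilon^{-2/3})$ products, which is nearly optimal [12, 21]. Their method stores a growing low-rank model of $A$, and [10] leaves improvements in running time and memory open. A randomized sequel [11] addresses work and depth for hard-margin classification. These rates, like those of variance reduction [5], are polynomial in $1/\epsilon$.

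In this paper we keep the condition measure, memory and iteration cost of [6], and replace the factor $\kappa$ by
$$\tilde O\Big(\min\big\{\kappa^{2/3}+\kappa d^{-1/4},\ \ d^{1/2}+d^{1/8}\kappa^{3/4}\big\}\Big)\ \le\ \tilde O(\kappa^{5/6}).\tag{1}$$
The tilde hides a fixed power of $\ln(d\kappa)$. We know of no earlier linearly convergent method with these resources whose bound is $\tilde O(\kappa^c)$, with $c<1$, in all dimensions.

## 2 First-Order Methods

A *first-order iteration* consists of $O(1)$ products with $A$ or $A^T$ and $O(d)$ exact operations on reals: arithmetic, comparisons, square roots, exponentials and logarithms. Every algorithm below stores $O(d)$ numbers. Unmarked norms are Euclidean. As in [6], $\|A\|$ is known, and we scale so that $\|A\|=1$.

Our speedup uses the fact that a mixed strategy has few large entries. After scaling by the opponent's current strategy, all but a few columns of $A$ form a matrix of small norm. We take long Bregman proximal steps in the spirit of [13], and treat the remaining columns in one of two ways. For large $d$ we learn a small preconditioner. For small $d$ we use conjugate gradients inside a regularized path-following method.

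Several ingredients have precedents.

- Local norms, charging short steps to movement, and learning from failed steps come from [9, 10]. Our anchor vectors serve the purpose of the multi-point method of [10].
- Learned curvature appears in [8], and log-determinant potentials in [4]. Our potential is essentially the S-divergence [19].
- Regularized interior-point systems are used in [7, 16]. Our analysis of them adapts the firm nonexpansiveness of proximal maps [18].

### 2.1 Refinement Scheme for Matrix Games

Let $Q_1=\Delta_m$ and $Q_2=\Delta_n$ be simplices, and let $v$ be the value of the game. Put
$$f(x)=\max_{y\in Q_2}x^TAy,\qquad \phi(y)=\min_{x\in Q_1}x^TAy,\qquad F(x,y)=f(x)-\phi(y).$$
An ϵ-equilibrium is a pair with $F\le\epsilon$. Let $\mathsf{dist}$ denote distance to the set of equilibria. The measure $\delta(A)$ is the largest $\delta$ such that $\delta\cdot\mathsf{dist}\le F$ on $Q_1\times Q_2$. It is positive [6, Lemma 4].

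The *refinement problem* has input $x^0\in Q_1$, $0<R\le R_0:=\sqrt2$ and $T\ge2$. It asks for $x\in Q_1$ such that
$$f(x)-v\le R/T\quad\text{whenever some optimal }x^*\text{ has }\|x^*-x^0\|\le R.\tag{2}$$
Throughout, $Z=cdT$ for a sufficiently large absolute constant $c$, and $L=\ln Z$. We write poly for $Z^{O(1)}$. In bounds involving $T$, the tilde hides powers of $L$.

**Proposition 1** *The refinement problem can be solved in*

*(a) $\tilde O(T^{2/3}+Td^{-1/4})$ first-order iterations if $d\ge L^5$;*

*(b) $\tilde O(d^{1/2}+d^{1/8}T^{3/4})$ first-order iterations for every $d$.*

PROOF. See Sections 2.4–2.6 for (a) and Section 3 for (b). □

Let **refine** be the cheaper applicable method. If $d<L^5$, bound (b) is at most bound (a) up to logarithms, so **refine** always attains their minimum.

We abandon any subroutine that exceeds its time or space bound or attempts an undefined operation, with $x^0$ as the default output. The cost bounds therefore hold even when the hypothesis in (2) fails.

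### 2.2 Iterated Refinement Scheme for Matrix Games

The outer loop uses the restart idea of [6], together with a doubling guess for the condition number.

**restarted**$(A,\epsilon)$

For $T=2,4,8,\dots$

1. Choose any $(x,y)\in Q_1\times Q_2$.
2. For $i=0,\dots,\lceil\log_2(R_0/\epsilon)\rceil$, with $R=2^{-i}R_0$:
   - $x\leftarrow$ **refine**$(A,x,R,T)$ and $y\leftarrow$ **refine**$(-A^T,y,R,T)$.
   - If $F(x,y)\le\epsilon$, halt.

**Theorem 2** *For every matrix game and $0<\epsilon\le\|A\|$, Algorithm* **restarted** *stores $O(d)$ numbers and finds an ϵ-equilibrium in*
$$\tilde O\Big(\min\big\{\kappa^{2/3}+\kappa d^{-1/4},\ d^{1/2}+d^{1/8}\kappa^{3/4}\big\}\Big)\cdot\ln\frac{2\|A\|}{\epsilon}$$
*first-order iterations. The first factor is always $\tilde O(\kappa^{5/6})$, and it is $\tilde O(\kappa^{2/3})$ if $d\ge\kappa^{4/3}$.*

PROOF. See Section 2.3. □

There is also a guarantee that does not depend on $\delta(A)$. It improves the exponent in [6, Proposition 3].

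**Proposition 3** *Theorem 2 remains true with $\kappa$ replaced by $2+\|A\|/\epsilon$.*

PROOF. The hypothesis in (2) always holds for $R=R_0$. Hence the algorithm halts at $i=0$ once $T\ge2R_0/\epsilon$. Sum the costs of the guesses up to that one. □

### 2.3 Proof of Theorem 2

Let $T\ge4\kappa$. If both strategies are within $R$ of optimal strategies, the two calls give $F\le2R/T$. Then $\mathsf{dist}\le\kappa F\le R/2$. By induction the hypothesis in (2) holds for every $i$, and the algorithm halts during this guess.

There are $O(\ln\kappa)$ guesses, all at most $8\kappa$. Each makes $O(\ln(2/\epsilon))$ calls, so Proposition 1 gives the bound.

If $d\ge\kappa^{2/3}$, the first expression in the minimum is at most $2\kappa^{5/6}$. Otherwise the second is. If $d\ge\kappa^{4/3}$, the first is at most $2\kappa^{2/3}$. □

### 2.4 The Subroutine *anchored* for Matrix Games

We derive Proposition 1(a) from a statement about linear inequalities.

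**Lemma 4** *Let $d\ge L^5$ and $0<\alpha\le1$. Let $C=[\alpha\mathbf 1,\ A]$ have columns $c_0,\dots,c_n$. Given $x^0\ge0$ and $h$, suppose some $u\ge0$ satisfies*
$$c_0^Tu=h_0,\quad c_j^Tu\le h_j\ \ (j\ge1),\quad \|u-x^0\|\le1,\quad\alpha\|u-x^0\|_1\le1.$$
*Then $\tilde O(T^{2/3}+Td^{-1/4})$ iterations suffice to find $\bar x\ge0$ that violates each of the $n+1$ linear constraints by at most $1/(28T)$.*

PROOF OF PROPOSITION 1(a). Since $f$ is 1-Lipschitz, $v\in[f(x^0)-R,f(x^0)]$. For a guess $\hat v$ in this interval, apply Lemma 4 at the point $x^0/R$ with
$$\alpha=(|\hat v|+R)/6,\qquad h_0=\alpha/R,\qquad h_j=\hat v/R\quad(j\ge1).$$

Suppose $\hat v\ge v$, and let $y^*$ be optimal. We have $(Ay^*)_i=v$ on the support of $x^*$, so
$$|v|\,\|x^*-x^0\|_1=2\,\big|(x^*-x^0)_+^TAy^*\big|\le2R.$$
Also $\alpha\le(|v|+2R)/6$ and $\|x^*-x^0\|_1\le2$. Hence $u=x^*/R$ satisfies the hypothesis of the lemma.

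Put $\tilde x=R\bar x$, $t=\mathbf 1^T\tilde x$ and $\epsilon'=R/(28T)$. Then $f(\tilde x)\le\hat v+\epsilon'$ and $(|\hat v|+R)|t-1|\le6\epsilon'$. Thus $t\ge1/2$ and $f(\tilde x)\le t\hat v+7\epsilon'$, which gives
$$f(\tilde x/t)\le\hat v+R/(2T).$$
This inequality can be tested, and failure certifies $\hat v<v$. Bisection down to an interval of length $R/(2T)$ yields (2) in $O(\ln T)$ calls. □

We now describe the algorithm for Lemma 4. Set
$$\zeta=Z^{-2},\qquad\eta=\min\{T^{1/3},(d/L^5)^{1/4}\},\qquad\vartheta=\frac1{4\eta^2},\qquad\beta=\frac1{1600\eta^2}.$$
Add $\zeta\mathbf 1$ to $x^0$ and $u$, and add $\zeta C^T\mathbf 1$ to $h$. Each $h_j$ changes by at most $1/(56T)$, so it suffices to reach violation $1/(56T)$. Next replace $h_j$ by $\min\{h_j,c_j^Tx^0+1\}$ for $j\ge1$. The point $u$ remains feasible, and now $u,x^0\ge\zeta\mathbf 1$ and $\|C^Tx^0-h\|_\infty\le1$.

For positive scales $\gamma_i$, let $D(x)$ be diagonal with $D_i(x)=\min\{1,x_i/\gamma_i\}$. Let $\omega$ be the separable function on $\mathbb R^m_{++}$ with
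$$\nabla^2\omega=D^{-1},\qquad\omega(x^0)=0,\qquad\nabla\omega(x^0)=0.$$
Its gradient is an explicit bijection onto $\mathbb R^m$. We call $\theta=\nabla\omega(x)$ the *dual* of $x$. The Bregman divergence is
$$V(x',x)=\omega(x')-\omega(x)-\theta^T(x'-x)=\omega^*(\theta)-\omega^*(\theta')-x'^T(\theta-\theta').$$
Define a pseudometric by $\varrho(x,x')^2=\sum_i\gamma_i^2\big(\sqrt{D_i(x)}-\sqrt{D_i(x')}\big)^2$. Then
$$\max\{\tfrac12\|x'-x\|^2,\ \varrho(x,x')^2\}\le V(x',x)\le\tfrac12\|\theta'-\theta\|^2.\tag{3}$$
The Euclidean bounds follow from $D\preceq I$. The bound on $\varrho$ follows from $D_i^{-1}\ge\gamma_i/x_i$ and $a\ln(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$.

The algorithm keeps a point $x$, a multiplier $y_0\in\mathbb R$, and positive multipliers $y_1,\dots,y_n$. It also keeps slowly changing *anchors* $a$ for $x$ and $b_1,\dots,b_n$ for $y$. Put $b_0=1$ and
$$w=(1,y_1,\dots,y_n),\quad \|r\|_w^2=\sum_jw_jr_j^2,\quad S=\{0\}\cup\{j:b_j>\vartheta\},\quad e=C^Tx-h.$$

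A *trial* is a pair $(\tau,r)$ with $r_j=\max\{\tau e_j,-1\}$ for $j\notin S$. It determines $p_j=y_j+w_jr_j$, the point $x'$ with dual $\theta-\tau Cp$, and
$$\Delta=\tau(C^Tx'-h),\qquad P=V(x',x)+\|r\|_w^2.$$
The free coordinates $r_S$ are chosen by minimizing the convex function
$$\Psi_\tau(r_S)=\omega^*(\theta-\tau Cp)+\tau h^Tp+\tfrac12\|r_S\|_w^2,$$
whose partial derivatives are $w_j(r_j-\Delta_j)$. A trial is *solved* if $\|r_S-\Delta_S\|_w\le\zeta$.

**anchored**$(C,h,x^0,T)$

1. Let $x=a=x^0$, $y_0=0$, $y_j=b_j=\zeta$ for $j\ge1$, and $\rho_i=\gamma_i^2=\alpha^2$.
2. Repeat the following *round*.

   (a) If $e_j>1/(4\eta)$ for some $j\ge1$, subtract $c_j/(4\eta)$ from the dual of $x$ and go to (d).

   (b) Start with $\tau=Z^{-10}$ and $r_S=0$. While $P\le\beta$ and $\tau<\eta$, replace $\tau$ by $\min\{\eta,(1+\frac1{12L})\tau\}$, and decrease $\Psi_\tau$ from the previous $r_S$ until the trial is solved.

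   (c) Set $x\leftarrow x'$, $y_0\leftarrow y_0+\Delta_0$ and $y_j\leftarrow y_j\exp\Delta_j$. If the $\tau$-weighted average $\bar x$ of the points accepted here meets the target, return it.

   (d) For each $j\ge1$ with $y_j/b_j\notin[\frac12,2]$, replace both numbers by $\sqrt{y_jb_j}$. If the new $b_j$ exceeds $\vartheta$, compute $c_j$ and add $b_jC_{ij}^2$ to every $\rho_i$.

   (e) Wherever $\rho_i>2\gamma_i^2$, set $\gamma_i=\sqrt{\rho_i}$, keeping the duals of $x$ and $a$ fixed. Then set $x_i\leftarrow\max\{x_i,\zeta\}$ for all $i$.

   (f) Wherever $D_i(x)/D_i(a)\notin[\frac12,2]$, replace the duals of $x_i$ and $a_i$ by their mean.

We call the replacements in (d) and (f) *merges*. Raising $\gamma_i$ moves $x_i$ and $a_i$ toward $x_i^0$. So every round starts with
$$x,a\ge\zeta\mathbf 1,\qquad \frac{w_j}{b_j},\ \frac{D_i(x)}{D_i(a)}\in[\tfrac12,2],\qquad\sum_{j\in S}b_jC_{ij}^2\le\rho_i\le2\gamma_i^2.\tag{4}$$

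### 2.5 The Number of Rounds

The first lemma controls a small increase of $\tau$.

**Lemma 5** *Suppose $x\ge\zeta\mathbf 1$, all $\gamma_i\le Z$, and $0\le\mu\le1/(6L)$. If $x^\mu$ has dual $\theta'+\mu(\theta'-\theta)$, then $V(x',x^\mu)\le V(x',x)$.*

PROOF. Consider one coordinate. Let $\ell=\theta'-\theta$, and let $\psi(t)$ be the value of $D$ at the dual $\theta'+t$. Then $\psi$ is nondecreasing and $\ln\psi$ is $(1/\gamma)$-Lipschitz. Taylor's formula gives
$$V(x',x)=\ell^2\int_0^1(1-t)\psi(-t\ell)\,dt,\qquad V(x',x^\mu)=\mu^2\ell^2\int_0^1(1-t)\psi(t\mu\ell)\,dt.$$
Monotonicity settles the case $\ell\le0$.

For $\ell>0$, we claim that $\psi$ is within a factor 3 of $\psi(0)$ on $[-\mu\ell,\mu\ell]$. If $\mu\ell\le\gamma$, this is the Lipschitz bound. Otherwise $\theta'-\mu\ell\ge\theta+3L\gamma$. Since $\ln(\gamma/\zeta)\le3L$, we then have $\psi=1$ on the whole interval.

Thus $V(x',x)\ge\mu\ell^2\psi(0)/6$ and $V(x',x^\mu)\le3\mu^2\ell^2\psi(0)/2$. Finally, $9\mu\le1$. □

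We use the potential
$$\Phi=V(u,x)+V(u,a)+\tfrac12y_0^2+\sum_{j\ge1}(y_j+b_j),$$
and write $W=\operatorname{diag}(w_S)$ and $B=\operatorname{diag}(b_S)$.

**Lemma 6** *Suppose a round starts with $\Phi=O(L^2)$ and all $\gamma_i=O(L)$. Then step (b) takes $O(L^3)$ iterations and $O(L^3)$ solves, to relative accuracy $1/\mathrm{poly}$, with matrices*
$$\tilde H=BW^{-1}+\tau^2B^{1/2}C_S^TD(x)C_SB^{1/2}.\tag{5}$$
*If the round accepts $\tau=\eta$, steps (a)–(c) increase $\Phi$ by at most $\zeta^2$. Otherwise they decrease it by at least $\beta/4$.*

PROOF. In step (a), with $t=1/(4\eta)$, inequality (3) bounds the change in $V(u,x)$ by $t^2/2-t\,c_j^T(x-u)\le-t^2/2\le-\beta$. From now on assume $e_j\le1/(4\eta)$ for all $j\ge1$.

*Continuation.* The norms of $C$, $y$ and $e$ are $O(Z)$, so the first trial is solved and has $P\le\beta$.

Let $(\tau,r)$ be any solved trial with $P\le\beta$, and let $\lambda\tau$ be the next step size. Expand $\omega^*$ around the dual $\theta'$ of $x'$. For a trial $(\lambda\tau,\tilde r)$ with point $\tilde x$, this gives
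$$\Psi_{\lambda\tau}(\tilde r_S)=\text{constant}+V(x',\tilde x)+\tfrac12\|\tilde r_S-\lambda\Delta_S\|_w^2.\tag{6}$$

Outside $S$ we have $w_j\le2\vartheta$ and $|\tilde r_j-r_j|\le(\lambda-1)|r_j|$. So at the starting value $\tilde r_S=r_S$, the dual of $\tilde x$ is
$$\theta'+(\lambda-1)(\theta'-\theta)+q,\qquad\|q\|\le\eta\sqrt{2\vartheta}\,(\lambda-1)\sqrt\beta\le(\lambda-1)\sqrt\beta.$$
This is the midpoint of $\theta'+2(\lambda-1)(\theta'-\theta)$ and $\theta'+2q$. Convexity in the dual, Lemma 5 and (3) give $V(x',\tilde x)\le\beta/2+\|q\|^2$. Also $\|r_S-\lambda\Delta_S\|_w\le(\lambda-1)\sqrt\beta+2\zeta$.

The nonconstant part of (6) therefore starts at no more than $\beta$. By (3) and the triangle inequality, the whole starting sublevel set satisfies
$$\|\tilde r\|_w\le3\sqrt\beta,\qquad\|\tilde x-x\|\le3\sqrt\beta,\qquad\varrho(\tilde x,x)\le2\sqrt\beta.\tag{7}$$

*Minimization.* By (4) and (7),
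$$\eta\,\big\|(D(\tilde x)^{1/2}-D(x)^{1/2})C_SW^{1/2}\big\|_F\le2\eta\,\varrho(\tilde x,x)\le0.1.$$
In the variable $B^{-1/2}W\tilde r_S$, the Hessian of $\Psi$ is (5) with $D(\tilde x)$ in place of $D(x)$. It therefore lies between $\tilde H/2$ and $2\tilde H$ on the sublevel set.

Let $g$ be the gradient, and let $q$ approximate $-\tilde H^{-1}g$ with relative error at most $1/2$ in the $\tilde H$-norm. The step $q/2$ stays in the sublevel set and lowers $\Psi$ by at least $\frac3{16}g^T\tilde H^{-1}g$. The optimality gap is at most $g^T\tilde H^{-1}g$. Hence $O(L)$ steps solve the trial. There are $O(L^2)$ values of $\tau$.

*Descent.* The accepted trial satisfies (7). For $j\in S\setminus\{0\}$ we have $w_j\ge\vartheta/2$, so $|r_j|\le1/4$ and $\Delta_j\le1/2$. In particular $p_j\ge0$ for all $j\ge1$. The three-point identity and feasibility of $u$ give
$$V(u,x')-V(u,x)=-V(x',x)-\tau p^TC^T(x'-u)\le-V(x',x)-p^T\Delta.$$
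Thus $\Phi$ changes by at most $-V(x',x)+\sum_jw_jJ_j$, where
$$J_0=\tfrac12\Delta_0^2-r_0\Delta_0,\qquad J_j=\exp\Delta_j-1-(1+r_j)\Delta_j\quad(j\ge1).$$

Put $z_j=\Delta_j-r_j$ on $S$, and $z_j=\tau c_j^T(x'-x)$ outside $S$. Outside $S$ we have $|z_j|\le1/4$ and $\Delta_j=\tau e_j+z_j\le1/2$. Whenever $\Delta_j=r_j+z_j$,
$$J_j\le0.6\Delta_j^2-r_j\Delta_j\le-0.3r_j^2+0.7z_j^2.$$
In the remaining case $r_j=-1$ and $\Delta_j\le-3/4$, so $J_j\le-1/2$ and the final bound again holds. Moreover,
$$\sum_jw_jz_j^2\le\zeta^2+2\vartheta\eta^2\|x'-x\|^2\le\zeta^2+V(x',x).$$
The change in $\Phi$ is therefore at most $-0.3P+\zeta^2$. If $\tau<\eta$, then $P>\beta$, and the claim follows. □

Let $U$ be the sum of $\max\{y_j,b_j\}$ over all merges in (d). Let $U'$ be the sum of $\gamma_i^2\max\{D_i(x),D_i(a)\}$ over all merges in (f). Each term is taken just before its merge.

**Lemma 7** *Throughout the run, $\Phi,U,U'=O(L^2)$. The algorithm returns within $O(LT/\eta+L^2\eta^2)$ rounds.*

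PROOF. A merge in (d) lowers $\Phi$ by $(\sqrt{y_j}-\sqrt{b_j})^2\ge\max\{y_j,b_j\}/12$.

A merge in (f) with result $z_i$ lowers $\Phi$ by the one-coordinate divergences $V(z_i,x_i)+V(z_i,a_i)$. By (3), their sum is at least
$$\tfrac12\gamma_i^2\big(\sqrt{D_i(x)}-\sqrt{D_i(a)}\big)^2\ge\gamma_i^2\max\{D_i(x),D_i(a)\}/24.$$

Raising $\gamma$ raises $\omega$ and lowers $\omega^*$. Since $V(u,x)=\omega(u)+\omega^*(\theta)-\theta^Tu$, it does not raise $\Phi-2\omega(u)$. Neither does raising $x_i$ to $\zeta\le u_i$.

We argue by induction over the first $Z^2$ rounds. Let $N_0$ count the rounds that do not accept $\tau=\eta$. Lemma 6 gives
$$\Phi+U/12+U'/24+\beta N_0/4\le1+2\omega(u).\tag{8}$$
We have $\sum_i(\rho_i-\alpha^2)\le U$ and $\gamma_i\le\alpha+\sqrt{\rho_i-\alpha^2}$. Using $D_i^{-1}\le1+\gamma_i/x_i$, we get
$$\omega(u)\le\tfrac12+\ln(1+1/\zeta)\sum_i\gamma_i|u_i-x_i^0|=O(L)(1+\sqrt U).$$
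So both sides of (8) are $O(L^2)$ with an absolute constant, and $\gamma_i=O(L)$. This closes the induction and gives $N_0=O(L^2\eta^2)$.

Let $t$ be the sum of the accepted step sizes. Merges preserve $y_jb_j$, so
$$t(c_j^T\bar x-h_j)=\ln(y_jb_j/\zeta^2)\le O(L)\quad(j\ge1),\qquad t\,|c_0^T\bar x-h_0|=|y_0|=O(L).$$
The target is therefore met after $O(LT/\eta)$ rounds with $\tau=\eta$. The total number of rounds is less than $Z^2$. □

### 2.6 The Linear Systems

We treat each merge in (d) as removing $j$ from $S$, if present, and then inserting it if the new $b_j$ exceeds $\vartheta$. There are at most $U/\vartheta=O(L^2\eta^2)$ insertions, so $|S|=O(L^2\eta^2)$.

Multiplication by (5) takes one iteration, but we cannot store the columns $C_S$. Instead, for each of the $O(L)$ ranges $2^{k-1}<\tau\le2^k$, we keep the inverse of a positive definite matrix $M$ indexed by $S$. Initially $M=(1)$. An insertion replaces $M$ by $M\oplus(1)$, and a removal takes a principal submatrix.

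**solve**$(\tilde H,g)$

Start with $q=0$ and $z=g$. Until $\|z\|\le\|g\|/\mathrm{poly}$, put $p=M^{-1}z$ and $p'=\tilde Hp$, and apply the first applicable rule.

1. If $p'^TM^{-1}p'>32\,p^Tp'$, add $p'p'^T/(p^Tp')$ to $M$.
2. If $p^Tp'<p^Tz/32$, subtract $zz^T/(2p^Tz)$ from $M$.
3. Otherwise set $q\leftarrow q-p/32$ and $z\leftarrow z-p'/32$.

The identity $z=g+\tilde Hq$ is preserved. Every change of $M^{-1}$ takes $O(|S|^2)$ operations.

**Lemma 8** *Rules 1 and 2 are applied $O(L^4\eta^2)$ times in the entire run. A call that applies them $k'$ times takes $O(L+k')$ iterations.*

PROOF. Fix a range $k$ and put $H=I+4^kB^{1/2}C_S^TD(a)C_SB^{1/2}$. By (4), $H/8\preceq\tilde H\preceq2H$. Consider
$$\Sigma=2\ln\det(M+H)-\ln\det M-\ln\det H\ge0,$$
which is initially $O(L)$.

Rule 1 multiplies $\det M$ by more than 33 and $\det(M+H)$ by at most 3. Under rule 2 we have $p^THp\le p^Tz/4$, so
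$$z^T(M+H)^{-1}z\ge\frac{(p^Tz)^2}{p^T(M+H)p}\ge0.8\,p^Tz.$$
That rule halves $\det M$ and multiplies $\det(M+H)$ by at most $0.6$. Each of the two rules thus lowers $\Sigma$ by at least $0.3$.

We next bound the increases of $\Sigma$. Deleting index $j$ from a positive definite matrix $X$ divides its determinant by $\min\{q^TXq:q_j=1\}$, which is monotone in $X$. Hence a removal does not raise $\Sigma$, and an insertion raises it by at most $2\ln(1+H_{jj})=O(L)$.

The gradient of $\Sigma$ in $H$ is $2(M+H)^{-1}-H^{-1}$, which has norm at most 1. By (4), changing $D_i(a)$ by $t$ therefore raises $\Sigma$ by at most $8\eta^2\gamma_i^2|t|$, with the updated $\gamma_i$. The sum of $\gamma_i^2|t|$ over merges is at most $U'$. Over step (e) it is at most $2U$, because $\gamma_i^2$ at least doubles each time.

The total increase is $O(L^3\eta^2)$ per range, which proves the first claim.

For the second claim, follow $\chi=z^TM^{-1}z=p^Tz$. Rule 1 does not raise $\chi$, and rule 2 doubles it. Rule 3 lowers it by at least $p^Tp'/32\ge2^{-10}\chi$.

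When rule 3 applies, Cauchy–Schwarz gives $(p^Tp')^2\le\chi\,p'^TM^{-1}p'$, and hence $p^Tp'\le32\chi$. It also gives $\chi^2\le(p^Tp')\,z^T\tilde H^{-1}z$. So $\chi\le256\|g\|^2$ at the first such step. Finally, $\|z\|^2\le\|M\|\chi$, and $\|M\|\le\mathrm{poly}$ because each use of rule 1 adds at most $\tilde H$. □

PROOF OF LEMMA 4. Lemmas 6–8 give $\tilde O(T/\eta+\eta^2)=\tilde O(T^{2/3}+Td^{-1/4})$ iterations. The stored matrices have $O(L^5\eta^4)=O(d)$ entries in all, so both the memory and the extra work per iteration are $O(d)$. □

## 3 Refinement Scheme for Sequential Games

Now let $Q_1$ and $Q_2$ be sets of realization plans in a game with perfect recall [20]. Each has the form $\{z\ge0:Ez=e\}$ and has 0/1 vertices. Let $\Gamma$ be the largest $\ell_1$-norm of a plan of either player. Define $\delta(A)$, the refinement problem and **restarted** as before, with $R_0=\sqrt{2\Gamma}$. Simplices are the case $\Gamma=1$.

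When every information set offers at least two actions, the bound of [6] has order $\sqrt\Gamma\,\kappa\ln(1/\epsilon)$. Write $\sigma_1\ge\sigma_2\ge\cdots$ for the singular values of $A$, padded with zeros.

**Proposition 9** *Let $1\le s\le d$ be an integer and put $\vartheta=\min\{1,\Gamma/s\}$. The refinement problem can be solved in*
$$\tilde O\Big(\min_{l\ge0}\big\{\sqrt{ds}\,(s+l)+T\sigma_{l+1}\sqrt{\Gamma\vartheta}\big\}\Big)$$
*first-order iterations.*

PROOF. See Sections 3.1 and 3.2. □

Choose $s=\min\{d,\lceil(\Gamma T/\sqrt d)^{1/2}\rceil\}$. Take $l=0$ if $\Gamma T\le d^{5/2}$, and $l=d$ otherwise. The bound becomes $\tilde O(\sqrt d+d^{1/8}(\Gamma T)^{3/4})$. For $\Gamma=1$ this is Proposition 1(b).

**Theorem 10** *For a sequential game and $0<\epsilon\le\|A\|$, an ϵ-equilibrium can be found with $O(d)$ memory in $\tilde O(\mathcal N)\ln(2\|A\|/\epsilon)$ first-order iterations, where*
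$$\mathcal N=\min\Big\{\sqrt d+d^{1/8}(\Gamma\kappa)^{3/4},\ \ \min_{l\ge0}\Big[(l+1)\sqrt d+\frac{\sqrt\Gamma\,\sigma_{l+1}}{\delta(A)}\Big]\Big\}.$$

PROOF. Interleave two copies of **restarted**, one with the above choice of $s$ and one with $s=1$. The argument of Section 2.3 applies to each. □

Up to logarithms, the first bound improves on [6] when $\kappa>\Gamma\sqrt d$.

### 3.1 Regularized Path Following

We work within an affine space, and restrict gradients and linear maps to its direction space. Let $\mathcal B$ be a $\nu$-self-concordant barrier, with local norm $\|\cdot\|_z$ and dual norm $\|\cdot\|_z^*$.

We use the following facts [15, Chapter 5]. Always $\|\nabla\mathcal B(z)\|_z^*\le\sqrt\nu$. If $t=\|p\|_z<1$, then $z+p$ is in the domain, the local norms at $z$ and $z+p$ agree within a factor $1/(1-t)$, and
$$\|\nabla\mathcal B(z+p)-\nabla\mathcal B(z)-\nabla^2\mathcal B(z)p\|_z^*\le\frac{t^2}{1-t},\qquad p^T\big(\nabla\mathcal B(z+p)-\nabla\mathcal B(z)\big)\ge\frac{t^2}{1+t}.\tag{9}$$

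Consider Newton's method for the sum of $\nabla\mathcal B$ and a monotone affine map, with a residual of local norm $t\le1/10$. By monotonicity the step has norm at most $t$, so the next residual is at most $t^2/(1-t)^2$. Even with relative residual $1/100$ in each linear solve, the residual falls by a factor 4 per step. The iterates converge to a zero and stay within local distance $2t$ of the start.

The next lemma shows that a large proximal term can be added to every Newton system while keeping $\tilde O(\sqrt\nu)$ steps.

**Lemma 11** *Suppose $\mathcal B$ has a known minimizer $c$, and $\nabla^2\mathcal B\succeq G\succ0$ for a fixed $G$. Let $g$ be affine with skew-symmetric linear part $K$. Let $\eta>0$, $0<\zeta\le1/10$ and $N=10\sqrt\nu$. Then one can find $\tau\in[\eta,2\eta]$ and $z$ with*
$$\|\tau g(z)+\nabla\mathcal B(z)\|_z^*\le\zeta$$
*by solving $O(N\Lambda^2)$ linear systems, where $\Lambda=\ln\big(N(1+\eta\|g(c)\|_c^*)/\zeta\big)$. Their matrices have the form $\tau'K+\mu\nabla^2\mathcal B(z')+NG$ with $\tau'\le2\eta$ and $\mu\in[\frac12,1]$. Relative accuracy $N^{-O(1)}$ suffices.*

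PROOF. Put $\zeta'=\zeta/(10^5N^2)$. We maintain $\tau$, $z$ and $q$ with
$$r:=\tau g(z)+\nabla\mathcal B(z)+q,\qquad\|r\|_z^*\le\zeta'.\tag{10}$$
Initially $z=c$, $q=0$ and $\tau=\min\{\eta,\zeta'/\|g(c)\|_c^*\}$. The vector $q$ may become large. We control it through $\mathcal E=q^TG^{-1}q/N$.

*One step.* Let $\alpha=1/(10N)$ while $\tau<\eta$, and $\alpha=0$ afterwards. With $H=\nabla^2\mathcal B(z)$, solve
$$(\tau K+H+NG)p=q+\alpha\nabla\mathcal B(z),$$
and put $\lambda=\min\{1,1/(100\|p\|_z)\}$. Starting from $z+\lambda p$, apply Newton's method to
$$\tau g(z^+)+(1-\alpha\lambda)\nabla\mathcal B(z^+)+(1-\lambda)q+NG(z^+-z)=0.\tag{11}$$

At the starting point, the left side equals $r-\alpha\lambda^2Hp$, plus $1-\alpha\lambda$ times the remainder in (9), plus the negligible error of the linear solve. After division by $1-\alpha\lambda$, its local norm is at most $3\cdot10^{-4}$. So $O(\Lambda)$ Newton steps restore (10) with
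$$\tau^+=\frac\tau{1-\alpha\lambda},\qquad q^+=\frac{(1-\lambda)q+NG(z^+-z)}{1-\alpha\lambda}.$$
Moreover $\|z^+-z\|_z\le0.011$, and $\|z^+-z\|_z\ge0.009$ if $\lambda<1$.

*Change in $\mathcal E$.* Put $\hat p=(z^+-z)/\lambda$, $t=\|\hat p\|_z$ and $\rho=\alpha\sqrt\nu+3\zeta'/\lambda$. Subtract (10) from the approximate equation (11), and take the inner product with $\hat p/\lambda$. The skew term vanishes, and (9) gives
$$0.9t^2+N\hat p^TG\hat p\le q^T\hat p+\rho t\le\tfrac12\mathcal E+\tfrac12N\hat p^TG\hat p+\rho t.$$
Since $\hat p^TG\hat p\le t^2$, it follows that
$$(N+1)\,\hat p^TG\hat p\le\mathcal E+4\rho^2-t^2/2.$$
Convexity gives $(1-\alpha\lambda)^2\mathcal E^+\le(1-\lambda)\mathcal E+\lambda N\hat p^TG\hat p$. Using $\alpha\le1/(10N)$ and $N\ge10$, we conclude that
$$\mathcal E^+\le\Big(1-\frac\lambda{2N}\Big)\mathcal E+5\lambda\rho^2-\frac{\lambda t^2}3.\tag{12}$$

If $\mathcal E\le N$, then $\|p\|_z\le\sqrt{\mathcal E}+1\le N$. Hence $\lambda\ge1/(100N)$ and $\rho\le1/50$, and (12) gives $\mathcal E^+\le N$. These bounds therefore hold throughout.

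*Number of steps.* A step with $\lambda<1$ has $\lambda t^2\ge0.009^2$. Summing (12) shows that there are $O(\sum\lambda)$ such steps. There are at most $\sum\lambda$ other steps.

The parameter $\tau$ reaches $[\eta,2\eta]$ while $\sum\lambda=O(N\Lambda)$. From then on $\rho\le300N\zeta'$. After further steps of total length $\ell$, inequality (12) gives
$$\mathcal E\le N\exp\big(-\ell/(2N)\big)+10N(300N\zeta')^2.$$
For some $\ell=O(N\Lambda)$ we obtain $\|q\|_z^*\le\sqrt{N\mathcal E}\le\zeta/2$. Together with (10), this proves the lemma. □

### 3.2 The Subroutine *barrier* for Sequential Games

We prove Proposition 9. The tree structure supplies three operations in $O(d)$ time.

- A positive diagonal quadratic can be minimized subject to the equality constraints. Eliminate variables from the leaves upward: each subtree contributes a quadratic in its parent's coordinate. An added rank-one term is handled by the Sherman–Morrison formula.
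- Backward induction writes any linear function on $Q_2$ as its maximum minus $\pi^Ty$, with $\pi\ge0$.
- The maximizer $y^c$ of $\sum_j\ln y_j$ plays each action with probability proportional to the number of sequences in its subtree. Optimality gives $\sum_jy_j/y_j^c=n$ on $Q_2$, so $y_j^c\ge1/n$. Define $x^c$ similarly.

*Scaling.* Write $\xi=x/R$, and likewise $\xi^0$ and $\xi^*$. On $Q_2$ we have $(\xi^0)^TAy=f(\xi^0)-\pi^Ty$ with $\pi\ge0$. To keep $\ln(1/R)$ out of the bounds, put $\tilde\pi_j=\min\{\pi_j,2\sqrt\Gamma\}$ and
$$\mathcal L(\xi,y)=f(\xi^0)+(\xi-\xi^0)^TAy-\tilde\pi^Ty.$$
For all $y\in Q_2$,
$$\mathcal L(\xi,y)\ge\xi^TAy,\qquad\mathcal L(\xi^*,y)\le f(\xi^*).\tag{13}$$
It suffices to check the second inequality at vertices. A vertex that uses a truncated coordinate has $\mathcal L(\xi^*,y)\le f(\xi^0)-\sqrt\Gamma\le f(\xi^*)$. At other vertices the payoff is unchanged.

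For $z=(\xi,y)$ let $g(z)=(\nabla_\xi\mathcal L,-\nabla_y\mathcal L)$. In this section $V$ is the Bregman divergence of
$$\omega(z)=\tfrac12\|\xi\|^2+\frac1\Gamma\sum_j(y_j+\vartheta)\ln(y_j+\vartheta)-\frac1d\sum_i\ln z_i.$$

*Starting point.* On the affine hull of $Q_1/R$ consider the barrier
$$\mathcal B_0(\xi)=-\sum_i\ln\xi_i-d\ln(4-\|\xi-\xi^0\|^2),$$
whose parameter is at most $2d$. The point $\xi^0+(x^c-x^0)/R_0$ is at distance at least $1/\mathrm{poly}$ from the relative boundary of its domain.

We use the standard centering result [17, Sections 2.3–2.4]. Suppose a $\nu$-barrier has a domain of diameter $r_1$, and a point at distance $r_2$ from the boundary is given. Then $O(\sqrt\nu\ln(\nu r_1/r_2))$ Newton steps make the local gradient norm at most $1/(10\nu)$. Also, the domain lies within local distance $4\nu+1$ of the minimizer.

Thus $O(\sqrt d\,L)$ iterations give a point $\xi^c$ with $\nabla\mathcal B_0(\xi^c)^T(\xi^c-\xi^*)\le1$. By convexity of the squared norm, the gradient of the last term of $\mathcal B_0$ has inner product at most $d$ with $\xi^*-\xi^c$. Hence
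$$\sum_i(\xi_i^*/\xi_i^c-1)\le d+1.$$

Put $z_0=(\xi^c,y^c)$. For any $y\in Q_2$ and $\theta=1/\mathrm{poly}$, the point $u=(1-\theta)(\xi^*,y)+\theta z_0$ satisfies
$$V(u,z_0)\le\tfrac92+2\ln(1+1/\vartheta)+2+\ln(1/\theta)=O(L).\tag{14}$$

*A local barrier.* Given a positive feasible center $c$, with $y$-coordinates $c_j$, define
$$\mathcal B(z)=-\frac{9d}s\ln\big(1-sV(z,c)\big).$$
Its minimizer is $c$. We claim that it is a self-concordant barrier with $\nu=9d/s$.

Along a direction $p$, put $a^2=sV''/(1-sV)$ and $b=sV'/(1-sV)$. Then $\mathcal B'=\nu b$ and $\mathcal B''=\nu(a^2+b^2)$, so $\mathcal B'^2\le\nu\mathcal B''$. We also have $|V'''|\le2V''\max_i|p_i/z_i|$ and $\max_i|p_i/z_i|^2\le dV''\le(d/s)a^2$. Therefore
$$|\mathcal B'''|\le\nu\big(2\sqrt{d/s}\,|a|^3+3a^2|b|+2|b|^3\big)\le5\nu\sqrt{d/s}\,(a^2+b^2)^{3/2}\le2(\mathcal B'')^{3/2},$$
which proves the claim.

On its domain, $(\sqrt{y_j+\vartheta}-\sqrt{c_j+\vartheta})^2\le\Gamma/s$ and $y_j\le1$. For either value of $\vartheta$, this gives $y_j+\vartheta\le4(c_j+\vartheta)$. Hence
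$$\nabla^2\mathcal B\succeq9d\,\nabla^2\omega\succeq G:=9d\,\operatorname{diag}\Big(I_m,\ \frac1{4\Gamma(c_j+\vartheta)}\Big).\tag{15}$$

**barrier**$(A,x^0,R,T,s)$

1. Compute $z_0$.
2. For $k=1,2,\dots$, perform a *phase*:
   - Apply Lemma 11 with $c=z_{k-1}$, $\eta=9dT/s$ and $\zeta=1/\mathrm{poly}$, obtaining $\tau$ and $z_k$.
   - Put $t_k=\tau\,(1-sV(z_k,z_{k-1}))/(9d)$.
   - Once $t=\sum_kt_k$ exceeds a sufficiently large constant times $LT$, return $R\bar\xi$, where $(\bar\xi,\bar y)=\sum_kt_kz_k/t$.

*Number of phases.* First suppose each phase is solved exactly. Then $t_kg(z_k)+\nabla\omega(z_k)-\nabla\omega(z_{k-1})$ vanishes on the direction space, so
$$t_k\,g(z_k)^T(z_k-u)=V(u,z_{k-1})-V(u,z_k)-V(z_k,z_{k-1}).$$
Each phase moves $\xi$ by at most $\sqrt2$. Over polynomially many phases, $g$ and $\xi-\xi^0$ therefore stay polynomially bounded.

Sum the identities, with $u$ as in (14) and $y$ a best response to $\bar\xi$. For small enough $\theta$, replacing $u$ by $(\xi^*,y)$ changes the left side by at most 1. That side then equals $t\,[\mathcal L(\bar\xi,y)-\mathcal L(\xi^*,\bar y)]$. By (13) and (14),
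$$t\,\big(f(\bar\xi)-f(\xi^*)\big)+\sum_kV(z_k,z_{k-1})\le O(L).\tag{16}$$
Both terms are nonnegative. Every phase has $t_k\ge T/(2s)$ or $V(z_k,z_{k-1})\ge1/(2s)$. So the algorithm stops after $O(Ls)$ phases, and its output satisfies (2).

The computed $z_k$ is within local distance $2\zeta$ of the exact solution for the same $\tau$ and center. By (15), its Euclidean error and its coordinatewise relative errors are $O(\zeta)$. The weight $t_k$ also has relative error $O(\zeta)$, because $\|\nabla\mathcal B\|_z^*\le\sqrt\nu$. Since $u_i/z_i\le2+2dV(u,z)$, the error in $V(u,z_k)$ is at most $\zeta\cdot\mathrm{poly}\cdot(1+V(u,z_k))$. Taking $\zeta$ to be a small enough fixed negative power of $Z$ therefore preserves (16).

*Cost of a linear system.* Each system has matrix $P+\tau'K$ on the direction space, where $P\succeq NG$ is diagonal plus rank one. We can apply $P^{-1}$ on that space in $O(d)$ operations.

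Let $X=\tau'P^{-1/2}KP^{-1/2}$, which is skew-symmetric. Run conjugate gradients on the normal equations, whose matrix is $I+X^TX$. Working in the $P$ inner product avoids the square roots. Each step is one first-order iteration and uses $O(1)$ vectors.

The singular values of $X$ are at most those of $(\tau'/N)G^{-1/2}KG^{-1/2}$ on $\mathbb R^d$. These are in turn at most the singular values, each taken twice, of
$$\frac{2T}{sN}\,A\operatorname{diag}\big(4\Gamma(c_j+\vartheta)\big)^{1/2}.$$
At most $s$ indices have $c_j>\vartheta$. So all but $2(s+l)$ singular values of $X$ are at most
$$\sigma=\frac{2T}{sN}\,\sigma_{l+1}\sqrt{8\Gamma\vartheta}.$$

Conjugate gradients therefore reaches relative residual $1/\mathrm{poly}$ in $2(s+l)+O((1+\sigma)L)$ steps. This is the usual bound for outlying eigenvalues [3]. To see it, multiply the Chebyshev residual polynomial for $[1,1+\sigma^2]$ by a factor $1-t/\lambda$ for each larger eigenvalue $\lambda$. These factors are bounded by 1 on that interval.

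There are $O(Ls)$ phases with $O(NL^2)$ systems each, and $N=30\sqrt{d/s}$. The total is
$$\tilde O\big(sN(s+l+\sigma)\big)=\tilde O\big(\sqrt{ds}\,(s+l)+T\sigma_{l+1}\sqrt{\Gamma\vartheta}\big).$$
The algorithm does not use $l$, so this holds for every $l$. If the hypothesis in (2) fails, stopping after $O(Ls)$ phases preserves the bound. This proves Proposition 9. □

## 4 Conclusions

The linear dependence on the condition number in [6] is not forced by linear memory or by cheap iterations. With the same resources, every matrix game can be solved in $\tilde O(\kappa^{5/6})\ln(1/\epsilon)$ iterations, and sufficiently large games in $\tilde O(\kappa^{2/3})\ln(1/\epsilon)$. For sequential games the gain depends on the size of the strategy sets or on the spectrum of $A$.

The results are in exact arithmetic. This matters especially for the conjugate gradient bound in Section 3.2, which need not survive rounding. We have not optimized the logarithmic factors or run experiments, and we do not claim that $5/6$ is optimal. The worst case of (1) occurs at $d\approx\kappa^{2/3}$, so a smaller uniform exponent would have to improve on games of that size.
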